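# Label Correction Escapes Confirmation Bias: Global Convergence of the Iterated Likelihood Ratio Test under Instance-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Label correction algorithms alternate between inferring labels from noisy annotations and retraining the classifier that supplies the prior for this inference. Wrong labels can therefore confirm themselves, even when the noise transition model is exact. We prove that the iterated pairwise likelihood ratio test escapes this trap. With a kernel classifier, a patch of $O(\log N)$ correctly labeled instances spreads through its entire class component, whatever the other initial labels are. The result holds for every acceptance threshold, with the same $N$ instances reused in every round, and with a single annotation per instance that may be wrong most of the time. Only the true-class row of the transition model must be accurate, and only to a constant Hellinger tolerance. Consequently, when the true label is determined by the instance, one anchor point per class component suffices to reach the clean-label minimax rate up to a logarithmic factor, under unknown Lipschitz instance-dependent noise. For a linear classifier trained by cross-entropy gradient steps, we prove convergence from an almost arbitrary start with the optimal clean-label sample complexity.

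## 1 Introduction

Crowdsourced annotations are noisy, and the noise depends on both the annotator and the instance. A common remedy is to correct the labels with the help of the current classifier, retrain, and repeat. Guo, Wang and Yi [1] give a principled version of this scheme. They fit an instance-dependent transition model on anchor points. They then accept a label when it wins a *pairwise likelihood ratio test* (LRT) whose prior is the output of a classifier. Their error bounds concern one application of the test with a given prior. In their algorithm, however, the prior is trained on earlier outputs of the same test, and the limit of this loop is not analyzed.

Such feedback causes *confirmation bias* [2], and an accurate transition model does not remove it. Suppose an annotator answers "1" with probability $0.3$ on class 1 and $0.1$ on class 2. Inside class 1, a classifier fitted to the annotations has prior odds $3/7$. The exact LRT with threshold one then returns every annotation unchanged. Thus, even with infinite data, the loop has a fixed point at which 70% of the labels are wrong.

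Existing theory does not cover this regime. Zheng et al. [3] analyze one correction step under class-conditional noise. Zhang et al. [4] introduce the idea of growing a clean region. Their convergence proof assumes infinite data, noise that vanishes at confident instances, and a level-set consistency property of the learner. Guarantees for self-training [5, 6] start from a labeler that is mostly correct. The exact analysis of retraining in [7] concerns Gaussian data with uniform label flips. To our knowledge, no finite-sample convergence theorem is known for the loop of [1].

We show that **the wrong fixed points are invaded by the correct one**. Where a correctly labeled region touches a wrongly labeled one, the interface moves in favor of the truth. The reason is that a likelihood ratio against the true class has mean one.

This picture resembles threshold dynamics [8] and decoding waves in spatially coupled codes [9, 10], and we borrow the monotone construction of fronts from Weinberger [11]. In the scalar coding theory, the direction of a wave is read from a potential function. Here the test discards undecided instances, which couples two profiles through a ratio, and we know of no such potential. Our main technical step is an inequality that determines the direction directly, for every threshold, radial kernel and noise distribution.

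We make four contributions. (1) We identify a moment condition on the transition model that drives the loop to the truth (Section 3.1). (2) We prove finite-sample global convergence from a vanishing seed for kernel classifiers (Section 3.2). (3) For cross-entropy training, we identify an objective that the loop decreases for any architecture, and prove global convergence at the optimal rate for linear classifiers (Section 3.3). (4) We give an end-to-end guarantee with unknown transitions and one anchor point per class component (Section 4).

## 2 Problem Setup

**Objective and data.** Let $(X_i,y_i,\tilde Y_i)$, $i\in[N]$, be i.i.d., where $X_i\in\mathbb R^p$ has density $f$ and the true label $y_i\in[K]$ is unobserved. The annotation record $\tilde Y_i$ takes finitely many values and lists who labeled the instance and what they answered. Write
$$\tau_g(\tilde y\mid x)=\mathbb P(\tilde Y=\tilde y\mid y=g,X=x),\qquad q(\tilde y\mid x)=\mathbb P(\tilde Y=\tilde y\mid X=x).$$
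In [1], $\tau_g$ is a product of annotator-specific transition probabilities. We do not need the annotators to be independent.

**The correction rule.** Let $\hat\tau$ be a transition model fitted on independent data. Put $w_{gg'}(x,\tilde y)=\hat\tau_{g'}(\tilde y\mid x)/\hat\tau_g(\tilde y\mid x)$. Given class probabilities $h$ and a threshold $\Omega\ge1$, the rule of [1] assigns label $g$ to instance $i$ if
$$h_g(X_i)>\Omega\,w_{gg'}(X_i,\tilde Y_i)\,h_{g'}(X_i)\quad\text{for all }g'\ne g.\tag{1}$$
Instances that receive no label are left out of the next training step. All instances are tested again in every round.

**Notation.** For a fixed pair $(g,g')$, write $W=w_{gg'}(X,\tilde Y)$, and $W_i$ for its value at instance $i$. The closed ball is $B(x,r)$, and $\sigma$ is the logistic function. The Hellinger distance is $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Thresholds lie in $[1,\bar\Omega]$ and likelihood ratios in $[1/\Lambda,\Lambda]$, where $\bar\Omega$ and $\Lambda$ are arbitrary constants.

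## 3 Main Results

### 3.1 A moment condition on the transition model

If $g$ is the true class and $\hat\tau_g$ is exact, then $\mathbb E(W\mid X)=1$, whatever $\hat\tau_{g'}$ is. In other words, $W$ is an e-value [12]. We need only an approximate form of this property. Let $c_0$ be the explicit constant in Appendix A, and fix $\Delta>0$. Call a random variable $V\in[1/\Lambda,\Lambda]$ a *witness* if
$$\mathbb E(V-1)^2\ge\Delta\qquad\text{and}\qquad \mathbb EV\le1+\tfrac{c_0}{4}\,\mathbb E(V-1)^2.\tag{2}$$

Our main assumption, Condition A.1, says that $W$ is stochastically dominated by a witness on each ball of a fixed radius $r_0$. It places no bound of $1/2$ on error rates, and it follows from Hellinger accuracy.

**Proposition 1.** *Suppose that on a set $D$, the maps $x\mapsto w_{gg'}(x,\tilde y)\in[1/\Lambda,\Lambda]$ and $x\mapsto q(\cdot\mid x)\in\ell^1$ are $L$-Lipschitz, and*
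$$d(\hat\tau_g,\hat\tau_{g'})\ge\gamma>0,\qquad d(q,\hat\tau_g)\le c_0\gamma/100.$$
*Then Condition A.1 holds on $D$ with $\Delta=\gamma^2/8$ and $r_0=c_0\gamma^2/(128\Lambda L)$.*

Anchor points of class $g$ directly reveal only row $g$ at their location. Proposition 1 asks for accuracy in that row alone. The competing rows may be wrong, provided that they differ from it.

### 3.2 Global convergence with a kernel classifier

**The iteration.** Let $k$ be a bounded, radially nonincreasing probability density supported in the unit ball, and let $b$ be a bandwidth. For a pair $(g,g')$, instance $i$ has a status $s_i^t\in\{g,g',\varnothing\}$ in round $t$. The kernel classifier has odds $A_t^+:A_t^-$, where
$$A_t^+(x)=\sum_{i:\,s_i^t=g}k\Big(\frac{X_i-x}{b}\Big),\qquad A_t^-(x)=\sum_{i:\,s_i^t=g'}k\Big(\frac{X_i-x}{b}\Big).$$
Rule (1) becomes
$$s_i^{t+1}=\begin{cases}g&\text{if }A_t^+(X_i)>\Omega_tW_iA_t^-(X_i),\\ g'&\text{if }W_iA_t^-(X_i)>\Omega_tA_t^+(X_i),\\ \varnothing&\text{otherwise.}\end{cases}\tag{3}$$

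For $K=2$, this is the loop of [1] with a kernel base model. The two reciprocal classifiers used there run two interleaved copies of (3). For $K>2$, we run (3) separately for each pair and output the class that wins all its pairs.

**Theorem 1.** *Suppose Conditions A.1 and A.2 hold on $D$ for the pair $(g,g')$. There are constants $c,C>0$, depending only on $(p,k,\Lambda,\bar\Omega,\Delta)$, such that if*
$$\Big(\frac{C\log N}{Nf_0}\Big)^{1/p}\le b\le c\min\{r_0,f_0/L\},$$
*then the following holds with probability at least $1-1/N$.*

*Take any thresholds with $|\Omega_{t+1}-\Omega_t|\le c$. Take any path of length $\ell$ from $x_0$ to $x$ whose closed $2Cb$-neighborhood lies in $D$. Take any initial statuses such that*
$$s_i^0=g\quad\text{for all }X_i\in B(x_0,Cb).$$
*Then, for all $t\ge C(1+\ell/b)$, every instance in $B(x,b)$ has status $g$, and $A_t^+(x)>0=A_t^-(x)$.*

At the smallest bandwidth, the seed $B(x_0,Cb)$ contains $O(\log N)$ instances. All other initial labels may be chosen by an adversary who sees the data. The conclusion is exact and permanent recovery outside a boundary layer of width $O(b)$. The linearly increasing thresholds of [1] are covered once the number of epochs is large. Since information travels a distance at most $b$ per round, the order $\ell/b$ cannot be improved.

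*Remark* 1. The mean condition in (2) is sharp up to its constant. Suppose the law of $W$ is constant on $D$ and $\mathbb EW-1\ge\Lambda\,\mathbb E(W-1)^2>0$. The identity $1/W-1=(W-1)^2/W-(W-1)$ gives $\mathbb E(1/W)\le1$. Theorem 1 then applies with the classes exchanged, and a seed of the wrong label takes over.

*Remark* 2. Bounded noise needs no fitted model and no continuity. Let $K=2$, and let a single annotation be flipped with any instance-dependent probability at most $\eta_0<1/2$. Take $\hat\tau$ to be the symmetric channel with flip rate $\eta_0$. Then $W$ is dominated by its law under that channel, which has mean one and positive variance.

*Remark* 3. Random true labels are also covered. Let $K=2$, let $\tau$ belong to the class $\mathcal T$ of Appendix A, and take $\hat\tau_g=\frac{1+\lambda}2\tau_g+\frac{1-\lambda}2\tau_{g'}$ with $0<\lambda<1$. Where $\mathbb P(y=g\mid x)\ge(1+\lambda)/2$, the variable $W$ is stochastically smaller than it is under $\hat\tau_g$. Proposition 1, applied with $\hat\tau_g$ in place of $q$, gives Condition A.1 there. So the Bayes label spreads through this set.

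### 3.3 Classifiers trained by cross-entropy

Let $K=2$, and let the true label be a function of the instance, with one-hot classifier $h^*$.

**An objective for any architecture.** For a fixed threshold, define
$$\ell_\Omega(h;x,\tilde y)=-\log\max\Big\{1,\ h_1(x)\Big(1+\frac{w_{21}}\Omega\Big),\ h_2(x)\Big(1+\frac{w_{12}}\Omega\Big)\Big\}.$$

**Proposition 2.** *A round in which retraining does not increase the cross-entropy on the corrected labels does not increase $\sum_i\ell_\Omega(h;X_i,\tilde Y_i)$. If Condition A.1 holds on both class regions, then for every $h$,*
$$\mathbb E\{\ell_\Omega(h)-\ell_\Omega(h^*)\}\ge\frac{\Delta}{4\Lambda\bar\Omega^2}\,\mathbb E\{1-h_y(X)\}^2.$$

For $\Omega=1$, the first statement is the monotonicity of classification EM [13]. The second says that the objective controls the Brier score on the clean labels. The objective is not convex, so convergence needs a further argument.

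**Linear classifiers.** Code the labels as $\pm1$, and let $y=\operatorname{sign}\langle\theta^*,X\rangle$ with $\|\theta^*\|=1$. In round $t$, the classifier is $h_{+1}(x)=\sigma(\rho_t\langle\theta_t,x\rangle)$ with $\|\theta_t\|=1$.

Apply (1) to $n_t$ fresh instances, using any threshold in $[1,\bar\Omega]$. Let $G_t$ be the negative gradient in $\theta$ of the total cross-entropy on the corrected labels, divided by $n_t$ and projected onto $\theta_t^\perp$. Update
$$\theta_{t+1}=\frac{\theta_t+\eta G_t/\rho_t}{\|\theta_t+\eta G_t/\rho_t\|},\qquad\rho_{t+1}=(1+\zeta)\rho_t.\tag{4}$$

**Theorem 2.** *Suppose Condition A.1 holds on both open half-spaces, and Condition A.3 holds. Fix $\bar\vartheta<\pi$. There are positive constants $\rho_0,\eta,\zeta,C$, independent of $p$, with the following property. For all $\epsilon,\delta\in(0,1/2)$, there are $T\le C\log(1/\epsilon)$ and batch sizes with*
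$$\sum_{t<T}n_t\le C\,\frac{p+\log(1/\delta)}{\epsilon}$$
*such that, from any $\theta_0$ at angle at most $\bar\vartheta$ from $\theta^*$, the classifier $\theta_T$ has clean error at most $\epsilon$ with probability at least $1-\delta$.*

For Gaussian features, the initial classifier may be wrong on 99% of the instances, and the sample size matches the lower bound for clean labels [14]. The proof uses the two-dimensional band argument of Diakonikolas et al. [15] and shrinking bands as in [16]. The new ingredient is that the gradient produced by (1), integrated across the band, favors the true label for every threshold.

## 4 Algorithm

We now remove the assumption that a suitable $\hat\tau$ is given. Under Condition A.4, the feature space splits into unknown connected domains $D_1,\dots,D_M$, and the true label equals $g_m$ on $D_m$. We know one anchor point $x_m^\circ\in D_m$ and its label. The unknown $\tau$ lies in the nonparametric class $\mathcal T$.

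**Learning the noise transition model.** On half of the data, compute the Nadaraya–Watson estimate $\hat q$ of $q$ with kernel $k$ and bandwidth $b$. Set it to the uniform law where it is undefined. Choose $\hat\tau\in\mathcal T$ to minimize
$$\mathcal M(\tau';\hat q)=\int_{[0,1]^p}\min_g\|\hat q(\cdot\mid x)-\tau'_g(\cdot\mid x)\|_1\,dx+\sum_{m}\|\hat q(\cdot\mid x^\circ_m)-\tau'_{g_m}(\cdot\mid x^\circ_m)\|_1.$$

**Correcting the labels.** On the other half, give each instance the label of its nearest anchor. Within a pair $(g,g')$, all other labels count as $\varnothing$. Run (3) with thresholds as in Theorem 1. Predict $g$ at $x$ if $g$ has the larger kernel score in each of its pairs.

**Corollary 3.** *Suppose Condition A.4 holds, and let $b=C_1(\log N/N)^{1/p}$ with $C_1$ large enough. There is a constant $C_2$ such that, with probability tending to one, the following holds for all $t\ge C_2/b$. Every instance in the second half at distance at least $C_2b$ from $\bigcup_m\partial D_m$ receives its true label, and the classifier has clean error*
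$$O\big((\log N/N)^{1/p}\big).$$

The minimax rate for Lipschitz boundaries is $N^{-1/p}$ even with clean labels [17]. Corollary 3 allows one annotation per instance, and the annotators may be usually right in one part of a component and usually wrong in another. It is consistent with the single-label non-identifiability in [18], because here the true label is determined by the instance.

## 5 Conclusion

Iterated LRT label correction has self-confirming wrong fixed points. For kernel classifiers, they cannot survive next to a correctly labeled patch. For linear classifiers, the same mean-one property of likelihood ratios turns the decision boundary toward the truth. In both cases, a transition model of constant accuracy yields an error that vanishes at essentially the clean-label rate.

## Limitations and Extensions

For deep networks, we prove descent and calibration but not global convergence. For $K>2$, our guarantees use one classifier per pair of classes, and the case of a single jointly trained classifier remains open. Given a good transition model, other estimators can attain the same rates; our results show that the feedback loop itself attains them. The constants are not optimized.

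# Supplemental Materials

Section A lists the conditions. Section B.1 proves two lemmas, and Sections B.2–B.5 prove the results of the main text. Auxiliary symbols are local to each proof.

## A Regularity Conditions

Let $F$ be the distribution function of one coordinate of $\xi\sim k$, and let $\bar k\ge1$ be a Lipschitz constant of $F$. Set
$$c_0=\frac1{128\,\bar k\,\bar\Omega^2\Lambda^2}.$$
In Section 3.3, which involves no kernel, take $\bar k=1$.

**A.1** For $x\in D$, all values of $w_{gg'}(x,\cdot)$ lie in $[1/\Lambda,\Lambda]$. For each $x\in D$, there is a witness $V_x$ such that
$$\mathbb P(W>s\mid X=x')\le\mathbb P(V_x>s)\quad\text{for all }s\text{ and all }x'\in D\cap B(x,r_0).$$
On a class region, $g$ is taken to be the true class.

**A.2** On $D$, the density $f$ is $L$-Lipschitz and at least $f_0>0$.

**A.3** We have $p\ge2$, and $f$ is positive and $C^1$. There is a constant $H\ge1$ such that $\int(\partial_ef)^2/f\le H$ for every unit vector $e$. Every two-dimensional marginal $f_2$, obtained by integrating $f$ over orthogonal fibers, satisfies
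$$H^{-1}\mathbf 1\{\|z\|\le1/H\}\le f_2(z)\le He^{-\|z\|/H}\quad\text{for all }z.$$
The standard Gaussian satisfies this condition with an absolute constant $H$.

**A.4** The disjoint, connected, open Lipschitz domains $D_1,\dots,D_M$ cover the feature space $[0,1]^p$ up to a null set. Condition A.2 holds on each $D_m$, and $y=g_m$ there. The true $\tau$ belongs to $\mathcal T$, the class of models on $[0,1]^p$ whose rows

- have all entries at least $\varsigma>0$,
- are $L$-Lipschitz in $\ell^1$, and
- are pairwise at Hellinger distance at least $\gamma>0$ at every $x$.

## B Proofs

### B.1 Preliminaries

The marginal density of $\xi$ is symmetric and nonincreasing on $[0,\infty)$. Hence $F$ is concave there, $F(1)=1$, and
$$F(z)+F(-z)=1,\qquad F(z)-\tfrac12\ge\tfrac12\min(z,1)\quad(z\ge0).\tag{5}$$

Consider a flat interface with $J$ equally frequent types of instance, where type $j$ has likelihood ratio $w_j$. Type $j$ has status $g$ to the right of $u_j$ and status $g'$ to the left of $v_j$. The two kernel scores are then
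$$a_+(z)=\frac1J\sum_jF(z-u_j),\qquad a_-(z)=\frac1J\sum_jF(v_j-z).$$
The first lemma finds an interface all of whose transition points are pushed strictly to the left.

**Lemma 1.** *Let $J$ be even, $1/\Lambda\le w_1\le\dots\le w_J\le\Lambda$ and $\Omega\in[1,\bar\Omega]$. Put $m=\frac1J\sum w_j$, $\nu=\frac1J\sum(w_j-1)^2$ and $\delta=c_0\nu$. If $\nu>0$ and $m\le1+\delta$, then there are $u_j,v_j\in[0,2J]$ such that, for all $j$,*
$$a_+(u_j)-\Omega w_ja_-(u_j)\ge\delta,\qquad\Omega a_+(v_j)-w_ja_-(v_j)\ge\delta.\tag{6}$$

*Proof.* Note that $\delta\le1/128$. It suffices to find real solutions of (6). Indeed, sort the $2J$ numbers and shorten every gap longer than 1 to length 1. This preserves the value of $F$ at every difference, and a translation then puts all the numbers in $[0,2J]$.

**Step 1: a pinned iteration.** Start from $u^0=v^0=0$, and write $a^n_\pm$ for the scores of $(u^n,v^n)$. Let $u_j^{n+1}$ be the smallest $z\in[-n-1,0]$ such that
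$$z=0\quad\text{or}\quad a_+^n(z)-\Omega w_ja_-^n(z)\ge\delta.$$
Define $v_j^{n+1}$ in the same way from $\Omega a_+^n(z)-w_ja_-^n(z)$.

Both $u_j^n$ and $v_j^n$ are nondecreasing in $j$, and $v_j^n\le u_j^n$. Lowering the positions raises $a_+$ and lowers $a_-$. By induction, the positions are therefore nonincreasing in $n$. If $u_J^n<0$ for some $n$, then all positions satisfy their inequalities for $a_\pm^{n-1}$, hence for $a^n_\pm$, and (6) holds.

Suppose instead that $u_J^n=0$ for all $n$. We derive a contradiction. Let $u_j,v_j\in[-\infty,0]$ be the limits, with scores $a_\pm$. The sets $I=\{j:u_j>-\infty\}$ and $I'=\{j:v_j>-\infty\}$ are upper intervals of $[J]$, and $I'\subset I$. Put $\alpha=|I|/J>0$ and $\beta=|I'|/J$.

A coordinate with a finite limit eventually lies strictly above $-n-1$. Minimality and continuity then give
$$a_+(u_j)-\Omega w_ja_-(u_j)\le\delta\quad(j\in I),\tag{7}$$
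$$e_j:=\delta-\Omega a_+(v_j)+w_ja_-(v_j)\ge0\quad(j\in I').\tag{8}$$

**Step 2: summing over the interface.** Write $\langle\cdot\rangle_I=\frac1J\sum_{j\in I}$, and similarly for $I'$. Define
$$S=\frac1{J^2}\sum_{i\in I,\,j\in I'}F(v_j-u_i),\qquad\Gamma=\frac1{J^2}\sum_{\substack{i,j\in I'\\ i<j}}(w_j-w_i)\big\{F(v_j-v_i)-\tfrac12\big\}\ge0.$$
The symmetry in (5) gives four identities:
$$\langle a_+(u_j)\rangle_I=\alpha(1-\alpha/2),\qquad\langle a_-(u_j)\rangle_I=S,$$
$$\langle a_+(v_j)\rangle_{I'}=\beta(1-\alpha)+S,\qquad\langle w_ja_-(v_j)\rangle_{I'}=\tfrac\beta2\langle w_j\rangle_{I'}-\Gamma.$$

Since $w_j$ is nondecreasing and $a_-(u_j)$ is nonincreasing in $j$, Chebyshev's sum inequality gives $\langle w_ja_-(u_j)\rangle_I\le mS/\alpha$. Sum (7) and use $1/m\ge1-\delta$:
$$\Omega S\ge\frac{\alpha^2(1-\alpha/2-\delta)}m\ge\alpha^2(1-\alpha/2)-\tfrac32\delta.\tag{9}$$
In particular, $S>0$ by the first inequality. Next sum (8). With $e=\langle e_j\rangle_{I'}$ and $\Omega\ge1$, we get
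$$e+\Gamma+\beta(1-\alpha)+\Omega S\le\beta(\delta+m/2).\tag{10}$$

If $\alpha\le1/4$, then $1-\alpha\ge\delta+m/2$, and (10) contradicts $S>0$. So $\alpha>1/4$. Put $\mu=1+\delta-m\ge0$. Combining (9) and (10) yields
$$e+\Gamma+\tfrac12\beta\mu+P\le3\delta,\qquad P=\alpha^2(1-\alpha/2)-\beta(\alpha-\tfrac12).$$
If $\alpha\le1/2$, then $P\ge7/128>3\delta$, which is impossible. Hence $\alpha>1/2$, and both terms in
$$P=\tfrac12\alpha(1-\alpha^2)+(\alpha-\beta)(\alpha-\tfrac12)$$
are nonnegative. We obtain in turn $1-\alpha\le8\delta$, $\alpha-\beta\le7\delta$ and $\mu\le7\delta$. Thus
$$e\le3\delta,\qquad\Gamma\le3\delta,\qquad1-\beta\le15\delta,\qquad|m-1|\le6\delta.\tag{11}$$

**Step 3: the likelihood ratios must be nearly constant.** Let $i\le J/2<j$ with $i\in I'$, so that $j\in I'$. Subtracting two instances of (8) gives
$$(w_j-w_i)a_-(v_i)=w_j\{a_-(v_i)-a_-(v_j)\}+\Omega\{a_+(v_j)-a_+(v_i)\}+e_j-e_i.$$
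Each brace is at most $\bar k\min(v_j-v_i,1)$. Also $a_-(v_i)\ge1/4$, because at least half of the $v_l$ are at least $v_i$. Multiplying by $4(w_j-w_i)$ and using (5), we obtain
$$(w_j-w_i)^2\le8(\Omega+\Lambda)\bar k\,(w_j-w_i)\big\{F(v_j-v_i)-\tfrac12\big\}+4\Lambda e_j.$$
For $i\notin I'$, use $(w_j-w_i)^2\le\Lambda^2$. By (11),
$$\frac1{J^2}\sum_{i\le J/2<j}(w_j-w_i)^2\le8(\Omega+\Lambda)\bar k\Gamma+2\Lambda e+\tfrac12(1-\beta)\Lambda^2\le61.5\,\bar k\bar\Omega\Lambda^2\delta.$$

Each summand on the left is at least $(w_j-w_{J/2})^2+(w_{J/2}-w_i)^2$. So the left side is at least half the variance of the $w_j$. Therefore
$$\nu\le123\,\bar k\bar\Omega\Lambda^2\delta+36\delta^2\le124\,\bar k\bar\Omega\Lambda^2c_0\nu<\nu,$$
a contradiction. $\square$

For the second lemma, define
$$s(w)=\frac{\Omega w}{1+\Omega w},\qquad r(w)=\frac{w(\Omega+w)}{1+\Omega w},\qquad\Phi=\frac{\Delta}{4\Lambda\bar\Omega^2}.$$

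**Lemma 2.** *For every witness $V$, every $\Omega\in[1,\bar\Omega]$ and every $h\in[0,1]$,*
$$-\mathbb E\log\max\{s(V),\,h,\,(1-h)r(V)\}\ge\Phi(1-h)^2.$$
*In particular, $-\mathbb E\log r(V)\ge\Phi$.*

*Proof.* The function $r(w)=w/\Omega+(\Omega-1/\Omega)w/(1+\Omega w)$ is concave, with $r(1)=1$ and $r'(1)=2/(1+\Omega)$. Hence $r(V)\le1+2(V-1)/(1+\Omega)\le\Lambda$. Also $s\le\min(1,r)$, so the last claim is the case $h=0$.

If $1-h\le1/(2\bar\Omega\Lambda)$, the maximum equals $h$. Then $-\log h\ge1-h\ge2\Lambda(1-h)^2$, which suffices because $\Delta\le\Lambda^2$.

Otherwise put $\lambda=2(1-h)/(1+\Omega)$, so that $c_0\Lambda\le(1-h)/\bar\Omega\le\lambda\le1$. The maximum is at most $h+(1-h)r(V)\le1+\lambda(V-1)$. For $0<1+z\le\Lambda$, we have $\log(1+z)\le z-z^2/(2\Lambda)$. With $v=\mathbb E(V-1)^2$, the left side is therefore at least
$$\frac{\lambda^2v}{2\Lambda}-\frac{\lambda c_0v}4\ge\frac{\lambda^2v}{4\Lambda}\ge\Phi(1-h)^2.\qquad\square$$

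### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $x\in D$. Let $v_q$ and $\hat v$ be the means of $(W-1)^2$ under $q(\cdot\mid x)$ and $\hat\tau_g(\cdot\mid x)$, and put $\epsilon=d(q,\hat\tau_g)$.

The $\chi^2$-divergence dominates $d^2$, so $\hat v\ge\gamma^2$. The triangle inequality in $\ell^2$ gives $|\sqrt{v_q}-\sqrt{\hat v}|\le\Lambda\epsilon\le\gamma/2$. Hence $\sqrt{v_q}\ge\sqrt{\hat v}/2\ge\gamma/2$. Since $W$ has mean one under $\hat\tau_g$, Cauchy–Schwarz gives
$$\mathbb E_qW-1=\sum_{\tilde y}(q-\hat\tau_g)(W-1)\le\epsilon\big(\sqrt{v_q}+\sqrt{\hat v}\big)\le\frac{6\epsilon v_q}\gamma\le\frac{c_0v_q}{16}.$$

Let $Q$ be the quantile function of $W$ given $X=x$. Let $U$ be uniform on $(0,1)$, and put $\eta=Lr_0$. Define $V=\min\{\Lambda,Q(U+\eta)+\eta\}$ if $U<1-\eta$, and $V=\Lambda$ otherwise. For $s<\Lambda$ and $x'\in D\cap B(x,r_0)$, the Lipschitz assumptions give
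$$\mathbb P(W>s\mid X=x')\le\min\{1,\ \mathbb P(W>s-\eta\mid X=x)+\eta\}=\mathbb P(V>s).$$

Moreover, $V\ge Q(U)$ and $\mathbb E\{V-Q(U)\}\le2\Lambda\eta\le c_0v_q/16$. Consequently,
$$\mathbb EV\le1+c_0v_q/8,\qquad\mathbb E(V-1)^2\ge v_q-4\Lambda^2\eta\ge v_q/2\ge\gamma^2/8.$$
Thus $V$ is a witness. $\square$

*Proof of Proposition 2.* The loss $\ell_\Omega$ is the minimum of three terms. One is zero. The other two are the cross-entropies for labels 1 and 2, each shifted by a quantity that does not depend on $h$.

The term for label $g$ is negative exactly when (1) assigns $g$. Since $\Omega\ge1$, this happens for at most one $g$. So the correction step selects a minimizing term for each instance, and retraining does not increase the sum of the selected terms. This proves the first claim.

Let $W$ be the ratio against the true class. Then
$$\ell_\Omega(h)-\ell_\Omega(h^*)=-\log\max\{s(W),\,h_y,\,(1-h_y)r(W)\}.$$
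This is nonincreasing in $W$. Condition on $X$, and apply Condition A.1 and Lemma 2. $\square$

### B.3 Proof of Theorem 1

Let $J$ be the least even integer with $J\ge4\Lambda/(c_0\Delta)$, and set
$$\delta_0=\frac{c_0\Delta}2,\quad\eta=\frac{\delta_0}{24\bar\Omega\Lambda},\quad\epsilon=\frac\eta{\bar k},\quad r_*=\max\Big\{4J+4,\frac2\epsilon\Big\},\quad T_0=\Big\lceil\frac{2J+1}\epsilon\Big\rceil.$$
Choose $c$ so small that
$$cT_0\le\frac{\delta_0}{4\Lambda},\qquad2r_*b\le r_0,\qquad\frac{2r_*bL}{f_0}\le\frac\eta4.$$
Call $\bar x$ *admissible* if $B(\bar x,2r_*b)\subset D$.

**Step 1: types.** Let $Q_x$ be the quantile function of $W$ given $X=x$. After enlarging the probability space, we can write $W_i=Q_{X_i}(U_i)$. Here the $U_i$ are i.i.d. uniform and independent of the features. Call $j_i=\lceil JU_i\rceil$ the *type* of instance $i$. Types are used only in the analysis.

For admissible $\bar x$, let $w_j$ be the $(j/J)$-quantile of $V_{\bar x}$. By Condition A.1,
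$$W_i\le w_{j_i}\quad\text{whenever }X_i\in B(\bar x,2r_*b).\tag{12}$$
Rounding up to these quantiles changes $V_{\bar x}$ by at most $\Lambda/J$ in $L^1$. With $v=\mathbb E(V_{\bar x}-1)^2$, the quantities in Lemma 1 therefore satisfy
$$\nu\ge v-2\Lambda^2/J\ge v/2,\qquad m\le1+c_0v/4+\Lambda/J\le1+c_0\nu.$$
So Lemma 1 applies with $\delta\ge\delta_0$.

**Step 2: one event for all rounds.** We use the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1]. For a VC class, with probability at least $1-1/N$, all its sets $E$ satisfy
$$|P_N(E)-P(E)|\le C'\Big\{\sqrt{P(E)\log N/N}+\log N/N\Big\},$$
where $P_N$ is the empirical measure and $C'$ depends only on the VC dimension. Apply this to the pairs $(X_i,j_i)$ and the sets $(B\cap B')\times\{j\}$, where $B$ and $B'$ are open or closed balls.

Write $k=\int_0^{k(0)}\mathbf 1\{k>s\}\,ds$, and note that the level sets are balls. For admissible $\bar x$, we have $|f/f(\bar x)-1|\le\eta/4$ on $B(\bar x,2r_*b)$. Suppose $Nf_0b^p\ge C\log N$ with $C$ large. Then, on the event above,
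$$\Bigg|\frac1{Nb^pf(\bar x)}\sum_ik\Big(\frac{X_i-x}b\Big)\mathbf 1\{X_i\in B(\bar x,R_{j_i})\}-\frac1J\sum_j\mathbb P\{x+b\xi\in B(\bar x,R_j)\}\Bigg|\le\frac\eta2.\tag{13}$$
This holds simultaneously for all admissible $\bar x$, all $x$ with $B(x,b)\subset B(\bar x,2r_*b)$, and all radii $R_1,\dots,R_J$.

The rest of the proof is deterministic. We measure lengths in units of $b$ and divide the scores by $Nb^pf(\bar x)$.

**Step 3: large spheres are nearly flat.** For $R\ge r_*/2$ and every $x$,
$$\mathbb P\{x+\xi\in B(\bar x,R)\}\ge F(R-\|x-\bar x\|-\epsilon).\tag{14}$$
To see this, put $s=\|x-\bar x\|$. If $s\le R-1$, the left side is 1. Otherwise $s\ge r_*/4$. With $\xi_1$ the component of $\xi$ along $x-\bar x$,
$$\|x+\xi-\bar x\|\le\sqrt{s^2+2s\xi_1+1}\le s+\xi_1+\frac1{2s}\le s+\xi_1+\epsilon,$$
which proves (14).

**Step 4: a correct ball grows.** Suppose that $\bar x$ is admissible and that, at time $t_0$, all instances in $B(\bar x,r_*)$ have status $g$. Take $u_j,v_j$ from Lemma 1 with $\Omega=\Omega_{t_0}$. Call a configuration *$r$-good* if, for every $j$,

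- all type-$j$ instances in $B(\bar x,r-u_j)$ have status $g$, and
- no type-$j$ instance in $B(\bar x,r-v_j)$ has status $g'$.

The configuration at time $t_0$ is $r_*$-good. We claim that an $r$-good configuration at time $t$ becomes $(r+\epsilon)$-good at time $t+1$, provided that $r_*\le r\le r_*+2J+1$ and $t_0\le t<t_0+T_0$.

Let $x\in B(\bar x,r+\epsilon)$, and put $z=r-\|x-\bar x\|$. Then $B(x,1)\subset B(\bar x,2r_*)$, and all the radii $r-u_j$ and $r-v_j$ are at least $r_*/2$. By (13) and (14),
$$A_t^+(x)\ge a_+(z-\epsilon)-\eta,\qquad A_t^-(x)\le a_-(z-\epsilon)+\eta.$$
For the second bound, subtract the weight inside the balls $B(\bar x,r-v_j)$ from the total weight, and apply (13) to each.

Now let $X_i\in B(\bar x,r+\epsilon-u_j)$ have type $j$. Then $z-\epsilon\ge u_j-2\epsilon$. The functions $a_\pm$ are monotone and $\bar k$-Lipschitz, so
$$A_t^+(X_i)\ge a_+(u_j)-3\eta,\qquad A_t^-(X_i)\le a_-(u_j)+3\eta.$$
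By (6) and (12),
$$A_t^+(X_i)-\Omega_tW_iA_t^-(X_i)\ge\delta_0-\Lambda|\Omega_t-\Omega|-6\bar\Omega\Lambda\eta\ge\delta_0/2.$$
So instance $i$ receives status $g$.

For a type-$j$ instance in $B(\bar x,r+\epsilon-v_j)$, the same calculation at $v_j$ gives $\Omega_tA_t^+(X_i)-W_iA_t^-(X_i)\ge\delta_0/2$. So it does not receive status $g'$. This proves the claim.

After $T_0$ rounds, the configuration is $r$-good for some $r\ge r_*+2J+1$. Hence all instances in $B(\bar x,r_*+1)$ have status $g$. At every intermediate time, so do all instances in $B(\bar x,r_*-2J)\supset B(\bar x,1)$.

**Step 5: following the path.** Take $C\ge\max(r_*,T_0)$, so that every point of the path is admissible. Choose points $\bar x_0=x_0,\bar x_1,\dots$ along the path, at most one bandwidth apart, with $\bar x_n=x$ for all $n\ge\lceil\ell/b\rceil$.

We have $B(\bar x_{n+1},r_*)\subset B(\bar x_n,r_*+1)$. By Step 4 and induction, all instances in $B(\bar x_n,r_*)$ have status $g$ at time $nT_0$. So, from time $\lceil\ell/b\rceil T_0$ onward, all instances within one bandwidth of $x$ have status $g$. This gives $A_t^-(x)=0$, and (13) gives $A_t^+(x)>0$. $\square$

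### B.4 Proof of Theorem 2

Constants in this proof depend only on $(\Lambda,\bar\Omega,\Delta,r_0,H,\bar\vartheta)$. We drop the index $t$ in the first two steps.

Let $W$ be the ratio against the true class, and let $m=\rho y\langle\theta,X\rangle$. One instance contributes $\rho yX\varphi(m,W)$ to the negative gradient, where
$$\varphi(m,w)=\sigma(-m)\mathbf 1\{e^m>\Omega w\}-\sigma(m)\mathbf 1\{e^m<w/\Omega\}.$$
This function is nonincreasing in $w$ and satisfies $|\varphi(m,w)|\le\Lambda e^{-|m|}$. Its integral is
$$\int_{\mathbb R}\varphi(m,w)\,dm=\log\Big(1+\frac1{\Omega w}\Big)-\log\Big(1+\frac w\Omega\Big)=-\log r(w).\tag{15}$$

**Step 1: the mean gradient.** Write $\theta^*=\theta\cos\vartheta+e\sin\vartheta$, with $e\perp\theta$ a unit vector and $0<\vartheta<\pi$. Write $x=u+s\theta$ with $u\perp\theta$, and put $z=\langle e,u\rangle$. Let $\bar\varphi(x)=\mathbb E\{\varphi(\rho ys,W)\mid X=x\}$. Then
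$$\mathbb E\langle G,e\rangle=\rho\iint z\,y\,\bar\varphi(u+s\theta)\,f(u+s\theta)\,ds\,du.$$
By Cauchy–Schwarz and Condition A.3,
$$\int|z|\,|f(u+s\theta)-f(u)|\,du\le\int_{|\langle\theta,x\rangle|\le|s|}|z|\,|\partial_\theta f|\,dx\le C\sqrt{|s|}.$$
So replacing $f(u+s\theta)$ by $f(u)$ changes the double integral by at most $C\rho^{-1/2}$.

Fix $u$ with $z\ne0$, and put $s_0=\min(r_0,|z|\sin\vartheta)$. For $|s|<s_0$, the point $u+s\theta$ lies in the same half-space as $u$, so $y=\operatorname{sign}z$. Condition A.1 then gives $\bar\varphi(u+s\theta)\ge\mathbb E\varphi(\rho ys,V_u)$. By (15), Lemma 2 and the exponential bound on $\varphi$,
$$\rho\int z\,y\,\bar\varphi(u+s\theta)\,ds\ge|z|\big(\Phi-4\Lambda e^{-\rho s_0}\big).$$
Integrate against $f(u)\,du$, and use the bounds on $f_2(0,z)$:
$$\mathbb E\langle G,e\rangle\ge\Phi H^{-3}-C\big\{\rho^{-1/2}+e^{-\rho r_0}+(\rho\sin\vartheta)^{-2}\big\}.$$
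Hence there are $c_1>0$ and $C_1\ge1$ such that $\mathbb E\langle G,e\rangle\ge2c_1$ whenever $\rho\sin\vartheta\ge C_1$.

**Step 2: concentration.** For a unit vector $e'\perp\theta$, put $Z=\rho y\langle e',X\rangle\varphi(m,W)$. Condition A.3 gives
$$\mathbb E|Z|^l\le l!\,C^l\rho^{l-1}\quad\text{for all integers }l\ge1.$$
Thus $\|\mathbb EG\|\le C$. Bernstein's inequality and a $1/2$-net of the unit sphere give
$$\mathbb P(\|G-\mathbb EG\|>c_1)\le2\cdot5^pe^{-cn/\rho}.$$

Take $n_t=\lceil C\rho_t\{p+\log(1/\delta)+T-t\}\rceil$. Conditionally on the past, round $t$ fails this bound with probability at most $\delta2^{-(T-t)}$. So, with probability at least $1-\delta$, every round satisfies $\|G_t\|\le C_2$, and also $\langle G_t,e\rangle\ge c_1$ whenever $\rho_t\sin\vartheta_t\ge C_1$.

**Step 3: contraction.** We may assume $\bar\vartheta\ge\pi/2$. Put $\omega=\cos(\bar\vartheta/2)$, $\eta=c_1C_1/C_2^2$ and $d_t=\|\theta_t-\theta^*\|$. If $\vartheta_t\le\bar\vartheta$, then $\sin\vartheta_t\ge\omega d_t$. The normalization in (4) is a projection onto the unit ball, so it does not increase the distance to $\theta^*$.

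If $\rho_t\sin\vartheta_t\ge C_1$, then
$$d_{t+1}^2\le d_t^2-\frac{2\eta c_1\sin\vartheta_t}{\rho_t}+\frac{\eta^2C_2^2}{\rho_t^2}\le d_t^2-\frac{\eta c_1\omega d_t}{\rho_t}.$$
Otherwise $d_t\le C_1/(\omega\rho_t)$, and $d_{t+1}\le d_t+\eta C_2/\rho_t$. Put $c_3=\eta c_1\omega/2$ and $C_3=C_1/\omega+\eta C_2$. In both cases,
$$d_{t+1}\le\max\{d_t-c_3/\rho_t,\ C_3/\rho_t\}.$$

Choose $\rho_0=C_3$ and $\zeta=\min\{1,c_3/(2C_3)\}$. Then $d_{t+1}\le\max(d_t,1)$, so the angle stays at most $\bar\vartheta$. Starting from $d_0\le2$, induction gives $d_t\le2C_3/\rho_t$.

By the upper bound on $f_2$, the clean error is at most $Cd_T$. It is thus at most $\epsilon$ for some $T=O(\log(1/\epsilon))$ with $\rho_T=O(1/\epsilon)$. Since $\rho_t$ grows geometrically, $\sum_{t<T}n_t\le C\rho_T\{p+\log(1/\delta)\}$. $\square$

### B.5 Proof of Corollary 3

**Step 1: the transition model.** Since $b\to0$ and $Nb^p\to\infty$, Chebyshev's inequality gives $\hat q(\cdot\mid x)\to q(\cdot\mid x)$ in probability at every point of every $D_m$. By bounded convergence,
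$$\sup_{\tau'\in\mathcal T}|\mathcal M(\tau';\hat q)-\mathcal M(\tau';q)|\to0\quad\text{in probability.}$$
The true model has $\mathcal M(\tau;q)=0$. Hence $\mathcal M(\hat\tau;q)\to0$ in probability.

Suppose that $\tau'\in\mathcal T$ has $\mathcal M(\tau';q)=0$. The sets $\{x\in D_m:\tau'_g(\cdot\mid x)=q(\cdot\mid x)\}$, for $g\in[K]$, are relatively closed and cover $D_m$ by continuity. They are disjoint because the rows are separated. Since $D_m$ is connected, one of them is all of $D_m$. The anchor term shows that it is the one with $g=g_m$.

The class $\mathcal T$ is compact in the uniform norm by Arzelà–Ascoli, and $\mathcal M(\cdot;q)$ is continuous. It follows that
$$\max_m\sup_{x\in D_m}d\big(q(\cdot\mid x),\hat\tau_{g_m}(\cdot\mid x)\big)\to0\quad\text{in probability.}$$

All ratios from $\mathcal T$ lie in $[\varsigma,1/\varsigma]$ and are $2L/\varsigma^2$-Lipschitz. So, with probability tending to one, Proposition 1 gives Condition A.1 on every $D_m$ for every pair $(g_m,g')$. Its constants do not depend on $N$.

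**Step 2: propagation.** A bounded connected Lipschitz domain is a John domain. That is, each $x\in D_m$ can be joined to $x_m^\circ$ by a path of uniformly bounded length, whose point at arc length $s$ from $x$ is at distance at least $c's$ from $\partial D_m$.

If $x$ is at distance at least $C_2b$ from the boundary, the distance along this path is at least
$$\max\{C_2b-s,\ c's\}\ge\frac{c'C_2b}{1+c'}.$$
For large $C_2$, this exceeds the clearance required by Theorem 1. For large $N$, the nearest-anchor labels equal $g_m$ throughout $B(x_m^\circ,Cb)$.

Condition on the first half of the data. Apply Theorem 1 to the finitely many domains and pairs, traversing each path from the anchor. After $O(1/b)$ rounds, the corrected labels and the classifier are correct at all such $x$, and they remain so. The $C_2b$-neighborhood of a Lipschitz boundary has volume $O(b)$, and $f$ is bounded. Hence the clean error is $O(b)$. $\square$
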